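# On the implementation of quantum channels from their Choi states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-dimensional quantum channels can be implemented exactly from one copy of their Choi state and forward classical communication, answering a question of Leung and Matthews. It is well known that covariance suffices, meaning that the receiver can undo an irreducible group of input unitaries. We show that covariance is the only mechanism. Every such channel is interconvertible with a covariant restriction of itself, and we give a normal form which is both necessary and sufficient. If the channel fidelity exceeds $1/2$, the channel itself must be covariant, and the constant $1/2$ is optimal. For channels on a $d$-dimensional system with fidelity above $1-1/d$, no further channels can be implemented exactly by using two-way classical communication, separable operations or forward Horodecki channels, even if $n$ uses are implemented jointly from $n$ Choi states. In the same regime, PPT-preserving operations succeed precisely when an algebra generated by the Choi state is homogeneous. Dephasing channels built from strongly regular graphs show that this condition is strictly weaker than covariance. For qubit-to-qubit channels, all of these classes implement just the unital and the entanglement-breaking channels.

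## I. Introduction

It is usually easier to analyse a bipartite state than a channel, because a channel can be fed any input, possibly chosen adaptively. The difficulty disappears when the channel can be recovered from its Choi state, which is the state obtained by sending half of a maximally entangled pair through it. Every protocol that uses the channel can then be rewritten as a protocol on copies of a fixed state.

This reduction goes back to Bennett, DiVincenzo, Smolin and Wootters [2] (see also [3]). It works whenever the channel is covariant under an irreducible group, since the corrections of a teleportation protocol can then be postponed until after the channel [4,5,6]. It underlies many converse bounds for quantum and private communication assisted by two-way classical communication [5,6].

Leung and Matthews [1, Proposition 8] used the reduction to show that PPT-preserving codes perform exactly as well as Rains' PPT-preserving distillation protocols [7]. Their hypothesis is that the channel can be implemented from one copy of its Choi state with forward classical communication. They gave covariance as a sufficient condition, and asked for a complete characterisation.

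The earlier converse results that we know of restrict the protocol or the channel. Werner [8] classified the tight teleportation schemes for the noiseless channel. Bowen and Bose [9] showed that standard teleportation through any state yields a Pauli channel. The closest result is due to Cope, Hetzel, Banchi and Pirandola [10, Theorem 8], who proved that teleportation covariance is equivalent to implementability by a protocol made of a Bell measurement and Weyl–Heisenberg corrections. We allow arbitrary protocols, so the symmetry has to be derived rather than read off from the measurement. Throughout, systems are finite-dimensional and implementations are exact.

We now outline the paper and its results.

Section II fixes notation. Section III defines four classes of implementation, three of which parallel classes of codes in [1].

Section IV answers the question of [1]. Theorem 7 shows that a channel with input dimension $d$ which can be implemented from its Choi state by forward classical communication is interconvertible with a covariant restriction of itself. The input dimension of the restriction is either $d$ or at most $d/2$, and the theorem describes exactly how the channel is assembled from it. In particular, covariance is necessary when the channel fidelity exceeds $1/2$. For $d\le3$ the only non-covariant examples are entanglement-breaking.

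Section V treats stronger operations and arbitrary block lengths, for channels on a $d$-dimensional system with fidelity above $1-1/d$. Theorem 14 shows that covariance remains necessary for separable operations and for forward communication over Horodecki channels. For PPT-preserving operations it is replaced by a linear-algebraic condition which we call homogeneity. The equality between coding and distillation in [1] extends to all homogeneous channels.

Section VI gives examples. They show that the constant $1/2$ is optimal, and that an implementable channel can be equivalent to a noiseless one while having almost no symmetry. They also show that homogeneous channels arbitrarily close to the identity need not be covariant.

Several of our tools have precedents. Determinants were used to constrain separable operations on pure states by Gheorghiu and Griffiths [11]. The subspaces in our normal form resemble the dark subspaces of Maassen and Kümmerer [12]. The passage from groups to algebras with two products parallels the relation between graph isomorphism and its doubly nonnegative relaxation, studied by Mančinska, Roberson and Varvitsiotis [13].

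## II. Preliminaries

An *operation*, or *channel*, $\mathcal N_{B\leftarrow A}$ is a completely positive trace-preserving map. Juxtaposition denotes both composition of maps and their application to operators. We write $\mathrm{Ad}_K$ for the map $X\mapsto KXK^\dagger$, and $\mathcal N^*$ for the Hilbert–Schmidt adjoint of $\mathcal N$.

Let $d=\dim A$, and let $\phi_{RA}$ be the projector onto $d^{-1/2}\sum_i|ii\rangle$. The *Choi state* of $\mathcal N$ is
$$\nu_{RB}=\mathcal N_{B\leftarrow A}\,\phi_{RA}.$$
Alice holds $R$ and Bob holds $B$. If $\dim B=d$, the *channel fidelity* is $F(\mathcal N)=\mathrm{Tr}\,\phi\nu$.

We write $X^\Gamma$ for the partial transpose on all of Bob's systems. A channel is a *Horodecki channel* if $\nu^\Gamma\ge0$. It is *entanglement-breaking* if $\nu$ is separable, or equivalently if it consists of a measurement followed by a state preparation. A bipartite operation $\Theta$ is *PPT-preserving* if $\Theta^\Gamma:X\mapsto(\Theta X^\Gamma)^\Gamma$ is also an operation.

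A *one-way operation* is a bipartite operation $\sum_i\mathrm{Ad}_{K_i}\otimes\mathcal D_i$, where $\sum_iK_i^\dagger K_i=\mathbb 1$ and the $\mathcal D_i$ are operations of Bob. These are closed under composition. Between fixed systems they form a compact convex set. Indeed, they are the trace-preserving elements of the convex hull of the compact set of maps $\mathrm{Ad}_K\otimes\mathcal D$ with $\mathrm{Tr}K^\dagger K=\mathrm{Tr}\,\mathbb 1$. In particular, finitely many outcomes always suffice.

We use the following known facts. In the first three, $\mathcal T$ is an operation from a system to itself, with Kraus operators $T_a$.

**(F1)** If a Hermitian operator is fixed by $\mathcal T$, then so are its positive and negative parts. The support of a positive fixed point is invariant under every $T_a$ [14].

**(F2)** If $\mathcal T$ has a positive definite fixed point, then the fixed points of $\mathcal T^*$ are the operators commuting with all $T_a$ and $T_a^\dagger$. If $\mathcal T$ is unital, this algebra is also the set of fixed points of $\mathcal T$ [14].

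**(F3)** There is a decomposition $\mathcal H=\mathcal H_0\oplus\bigoplus_k\mathcal H_k\otimes\mathcal H_k'$, with states $\omega_k$ on $\mathcal H'_k$, such that the eigenoperators of $\mathcal T$ with eigenvalues of modulus one span $\{0\oplus\bigoplus_kx_k\otimes\omega_k\}$. On this space $\mathcal T$ permutes blocks $x_k$ of equal size and conjugates them by unitaries [14,15].

**(F4)** A PPT state whose rank is at most the rank of one of its two marginals is separable [16].

We also use that a non-empty closed subsemigroup of the unitary group is a group, and the following observation.

**Lemma 1.** *Let $\mathfrak S$ be a compact convex set of linear maps on a finite-dimensional space, closed under composition and containing the identity. Suppose $x=\sum_ip_iT_ix$, where $T_i\in\mathfrak S$ and the $p_i$ are positive and sum to one. Then for each $i$ there is $T_i'\in\mathfrak S$ with $T_i'T_ix=x$.*

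*Proof.* We may assume $p_i<1$. Write $x=p_iT_ix+(1-p_i)Tx$ with $T\in\mathfrak S$. Substituting this equation into its last term repeatedly gives $x=T_i'T_ix$, where $T'_i=\sum_{m\ge0}p_i(1-p_i)^mT^m\in\mathfrak S$. ∎

## III. Classes of implementations

**Definition 2.** An *implementation* of a channel $\mathcal M_{B'\leftarrow A'}$ from a state $\rho_{RB}$ is an operation $\mathcal Z_{B'\leftarrow A'RB}$ such that $\mathcal Z(X_{A'}\otimes\rho_{RB})=\mathcal MX_{A'}$ for all $X$. Here Alice holds $A'R$, and Bob holds $B$ and $B'$. We consider four classes.

- **FCA**: Alice measures $A'R$ and sends the outcome to Bob, who applies an operation depending on it.
- **FHA**: $\mathcal Z=\mathcal D_{B'\leftarrow BQ}\,\mathcal G_{Q\leftarrow A'R}$, where $\mathcal G$ is a Horodecki channel and $\mathcal D$ is any operation. Alice's local processing is absorbed into $\mathcal G$.
- **SEP**: $\mathcal Z$ has Kraus operators that are products across the Alice/Bob partition. This includes all protocols with two-way classical communication, and their limits.
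- **PPTp**: $\mathcal Z$ is PPT-preserving.

A channel is *$\Omega$-implementable* if it has an implementation in class $\Omega$ from its own Choi state.

The classes satisfy $\mathbf{FCA}\subseteq\mathbf{FHA}\subseteq\mathbf{PPTp}$ and $\mathbf{FCA}\subseteq\mathbf{SEP}\subseteq\mathbf{PPTp}$. Every entanglement-breaking channel is FCA-implementable, since Alice can perform its measurement herself.

Suppose $\mathcal M$ has an FCA implementation from $\mathcal N_{B\leftarrow A}\varphi_{RA}$, where $\varphi$ purifies a state $\sigma_A$. Refine Alice's measurement into rank-one elements $|m_i\rangle\langle m_i|$, and put $K_i|x\rangle=\langle m_i|_{A'R}\big(|x\rangle_{A'}|\varphi\rangle_{RA}\big)$. Her measurement commutes with $\mathcal N$, so
$$\mathcal M=\sum_i\mathcal D_i\,\mathcal N\,\mathrm{Ad}_{K_i},\qquad\sum_iK_iXK_i^\dagger=\sigma\,\mathrm{Tr}X,\tag{1}$$
where the $\mathcal D_i$ are Bob's operations.

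**Definition 3.** A unitary $U$ on $A$ is a *symmetry* of $\mathcal N$ if $\mathcal N\mathrm{Ad}_U=\mathcal R\mathcal N$ for some operation $\mathcal R$. The symmetries form a closed semigroup, and hence a compact group $G(\mathcal N)$. The channel is *covariant* if $G(\mathcal N)$ acts irreducibly on $A$. It is *unitarily covariant* if the symmetries for which $\mathcal R$ can be taken unitary already act irreducibly.

We recall why a covariant channel is FCA-implementable [4,6]. By Schur's lemma and Carathéodory's theorem, there are finitely many $U_i\in G(\mathcal N)$ and probabilities $p_i$ with $\sum_ip_iU_iXU_i^\dagger=\mathbb 1\,\mathrm{Tr}X/d$. The vectors $|m_i\rangle=d\sqrt{p_i}\,(U_i^\dagger\otimes\mathbb 1)|\phi\rangle$ define a measurement, for which $K_i=\sqrt{p_i}\,U_i$. Bob can undo $U_i$ after the channel because $U_i^{-1}$ is a symmetry.

Unitary covariance is the sufficient condition of [1], with general measurements allowed in the teleportation protocol. It differs from covariance only through redundant parts of the output, as we show in Appendix A.

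**Lemma 4.** *If $\mathcal N$ is covariant, there are operations $\mathcal C,\mathcal C'$ such that $\mathcal C\mathcal N$ is unitarily covariant and $\mathcal C'\mathcal C\mathcal N=\mathcal N$.*

## IV. Forward classical communication

By a *simulation* of $\mathcal M$ by $\mathcal N$ we mean an identity
$$\mathcal M=\sum_i\mathcal D_i\,\mathcal N\,\mathrm{Ad}_{K_i},\qquad\sum_iK_i^\dagger K_i=\mathbb 1,\tag{2}$$
with operations $\mathcal D_i$ and non-zero $K_i$. This is the action of a forward-classical-assisted code of [1] on one use of $\mathcal N$. Equation (1) is a special case. Two channels are *equivalent* if each simulates the other.

It helps to consider inputs other than the maximally entangled one. Call a state $\sigma_A$ *universal* for $\mathcal N$ if $\mathcal N$ has an FCA implementation from $\mathcal N\varphi$, where $\varphi$ purifies $\sigma$. The choice of purification is immaterial. Thus $\mathcal N$ is FCA-implementable precisely when $\mathbb 1/d$ is universal. The set of universal states is compact, because the FCA class is compact and the purification can be chosen continuously in $\sigma$.

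We first show that universality is inherited by every branch of a simulation.

**Lemma 5.** *Let $\mathcal M$ and $\mathcal N$ be equivalent, let (2) be a simulation, and let $\sigma$ be universal for $\mathcal M$. If $p_i=\mathrm{Tr}K_i\sigma K_i^\dagger>0$, then $K_i\sigma K_i^\dagger/p_i$ is universal for $\mathcal N$.*

*Proof.* Let $\varphi$ purify $\sigma$. Put $\rho=\mathcal M\varphi$, and put $\rho_i=\mathcal N\mathrm{Ad}_{K_i}\varphi/p_i$ for those $i$ with $p_i>0$. Then $\rho=\sum_ip_i\mathcal D_i\rho_i$.

From $\rho$, the parties can implement $\mathcal M$, hence $\mathcal N$, and hence prepare $\rho_i$. So $\rho_i=\Lambda_i\rho$ for a one-way operation $\Lambda_i$. Apply Lemma 1 to the one-way operations, with $T_i=\mathcal D_i\Lambda_i$. It gives $\rho=T_i'\mathcal D_i\rho_i$. From $\rho_i$ the parties can therefore recover $\rho$, and then implement $\mathcal N$. ∎

This forces unitarity once the input space cannot be made smaller.

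**Proposition 6.** *Suppose that $\mathcal M$ has input dimension $r$, has a universal state, and has no universal state of rank below $r$. Then, in every simulation of $\mathcal M$ by itself, each $K_i$ is a multiple of a symmetry of $\mathcal M$. Moreover, $\mathcal M$ is covariant, and its only universal state is $\mathbb 1/r$.*

*Proof.* By compactness there is a universal state $\sigma$ of least determinant, and $\det\sigma>0$ by hypothesis. Let $\mathcal M=\sum_i\mathcal D_i\mathcal M\mathrm{Ad}_{K_i}$ be a simulation, and put $p_i=\mathrm{Tr}K_i\sigma K_i^\dagger>0$.

Lemma 5 gives $\det(K_i\sigma K_i^\dagger/p_i)\ge\det\sigma$, that is, $|\det K_i|^{2/r}\ge p_i$. By the inequality of arithmetic and geometric means,
$$1=\sum_ip_i\le\sum_i|\det K_i|^{2/r}\le\sum_i\frac{\mathrm{Tr}K_i^\dagger K_i}{r}=1.$$
Equality holds in every term, so $K_i=\sqrt{p_i}\,U_i$ with $U_i$ unitary.

We next show that the $U_i$ are symmetries. Let $H$ be the closed semigroup they generate, which is a compact group. For a real-linear functional $\ell$ on maps, define the continuous function
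$$g(U)=\max_{\mathcal R}\ \ell(\mathcal R\mathcal M\mathrm{Ad}_U),$$
where $\mathcal R$ ranges over operations on the output system. Since $\mathcal M\mathrm{Ad}_U=\sum_ip_i\mathcal D_i\mathcal M\mathrm{Ad}_{U_iU}$, we have
$$g(U)\le\sum_ip_i\,g(U_iU).$$
If $g$ attains its maximum over $H$ at $U$, it therefore also attains it at each $U_iU$. By iteration and continuity, $g$ is constant on $HU=H$. In particular,
$$\ell(\mathcal M\mathrm{Ad}_{U_i})\le g(U_i)=g(\mathbb 1)=\max_{\mathcal R}\ell(\mathcal R\mathcal M).$$
This holds for every $\ell$, and the set of maps $\mathcal R\mathcal M$ is compact and convex. Hence it contains $\mathcal M\mathrm{Ad}_{U_i}$, and $U_i$ is a symmetry.

Finally, let $\tau$ be any universal state, and apply what we have proved to the corresponding simulation (1). We obtain symmetries with $\sum_ip_iU_iXU_i^\dagger=\tau\,\mathrm{Tr}X$. Taking $X=\mathbb 1$ gives $\tau=\mathbb 1/r$. Any $X$ commuting with all the $U_i$ is then a multiple of $\mathbb 1$, so $G(\mathcal M)$ is irreducible. ∎

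Restricting a channel to the support of a universal state of least rank now leads to the characterisation.

**Theorem 7.** *Let $\mathcal N$ be a channel with input dimension $d$.*

*(i) $\mathcal N$ has a universal state if and only if it is equivalent to a covariant channel.*

*(ii) $\mathcal N$ is FCA-implementable if and only if there are a covariant channel $\mathcal M$ with some input dimension $r$, finitely many isometries $W_j,W'_k:\mathbb C^r\to\mathcal H_A$, weights $c_j,c'_k>0$, and operations $\mathcal D_j,\mathcal D'_k$ such that*
$$\sum_jc_jW_jW_j^\dagger=\sum_kc'_kW'_kW_k'^\dagger=\mathbb 1,\tag{3}$$
$$\mathcal N=\sum_jc_j\,\mathcal D_j\,\mathcal M\,\mathrm{Ad}_{W_j^\dagger},\tag{4}$$
$$\mathcal M=\mathcal D'_k\,\mathcal N\,\mathrm{Ad}_{W'_k}\quad\text{for every }k.\tag{5}$$
*In that case one can take $\mathcal M$ to be the restriction of $\mathcal N$ to a subspace, with every $W_j^\dagger W'_k$ a scalar multiple of a symmetry of $\mathcal M$, and with $r=d$ or $r\le d/2$.*

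**Corollary 8.** *(i) If the Choi state of $\mathcal N$ has Schmidt number greater than $d/2$, then $\mathcal N$ is FCA-implementable if and only if it is covariant. This applies whenever $\dim B=d$ and $F(\mathcal N)>1/2$.*

*(ii) If $d\le3$, then $\mathcal N$ is FCA-implementable if and only if it is covariant or entanglement-breaking.*

*Proof.* We begin with part (i) of the theorem. A covariant channel has a universal state, so by Lemma 5 every channel equivalent to it has one.

Conversely, let $\sigma$ be a universal state for $\mathcal N$ of least rank $r$. Let $W$ be an isometry from $\mathbb C^r$ onto its support, and put $\mathcal M=\mathcal N\mathrm{Ad}_W$. In the simulation (1) of $\mathcal N$ by itself, every $K_i$ has range in the support of $\sigma$. So $\mathcal M$ simulates $\mathcal N$, and the two channels are equivalent. The state $W^\dagger\sigma W$ is universal for $\mathcal M$. If $\tau$ is universal for $\mathcal M$, then $W\tau W^\dagger$ is universal for $\mathcal N$ by Lemma 5, so $\tau$ has rank $r$. Proposition 6 therefore applies, and $\mathcal M$ is covariant.

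For part (ii), suppose first that (3)–(5) hold. Alice applies the instrument with Kraus operators $\sqrt{c'_k}\,W_k'^{\mathrm T}$ to her half of $\nu$. On outcome $k$ the parties hold the Choi state of $\mathcal N\mathrm{Ad}_{W'_k}$, which Bob converts into the Choi state of $\mathcal M$ using (5). They can then implement the covariant channel $\mathcal M$, and with it $\mathcal N$, using (4).

Now suppose that $\mathbb 1/d$ is universal for $\mathcal N$, and let $\mathcal M$ be the restriction constructed above. Take a simulation $\mathcal N=\sum_j\mathcal D_j\mathcal M\mathrm{Ad}_{K_j}$. By Lemma 5, $K_jK_j^\dagger$ is proportional to a universal state for $\mathcal M$, and hence to $\mathbb 1$. So $K_j=\sqrt{c_j}\,W_j^\dagger$ for isometries $W_j$. This gives (4) and the first sum in (3).

The channel $\mathcal M$ also has an FCA implementation from $\nu$. By (1),
$$\mathcal M=\sum_k\mathcal E_k\,\mathcal N\,\mathrm{Ad}_{L_k},\qquad\sum_kL_kL_k^\dagger=\frac rd\,\mathbb 1.$$
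Substituting (4) gives a simulation of $\mathcal M$ by itself with operators $K_jL_k$. By Proposition 6, $K_jL_k=\sqrt{p_{jk}}\,U_{jk}$, with $p_{jk}\ge0$ and $U_{jk}\in G(\mathcal M)$. Hence
$$L_k^\dagger L_k=\sum_jL_k^\dagger K_j^\dagger K_jL_k=q_k\mathbb 1,\qquad q_k=\sum_jp_{jk}.$$
So $L_k=\sqrt{q_k}\,W'_k$ for isometries $W_k'$, and the second sum in (3) holds with $c'_k=q_kd/r$.

Since the $U_{jk}$ are symmetries, there are operations $\mathcal R_k$ with
$$\mathcal E_k\mathcal N\mathrm{Ad}_{W'_k}=\sum_j\frac{p_{jk}}{q_k}\,\mathcal E_k\mathcal D_j\mathcal M\mathrm{Ad}_{U_{jk}}=\mathcal R_k\mathcal M .$$
They satisfy $\mathcal M=\sum_kq_k\mathcal R_k\mathcal M$. Lemma 1, applied to operations on the output, gives $\mathcal R'_k$ with $\mathcal R'_k\mathcal R_k\mathcal M=\mathcal M$. This is (5), with $\mathcal D'_k=\mathcal R'_k\mathcal E_k$.

If $2r>d$, the ranges of $W_j$ and $W'_k$ share a unit vector. Then $W_j^\dagger W'_k$ has a singular value equal to one. As it is a multiple of a unitary, it is unitary, and the two ranges coincide. This holds for all $j$ and $k$, so (3) forces $r=d$.

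For the corollary, if $r=d$ then $W$ is unitary and $\mathcal N$ is covariant. Otherwise (4) gives $\mathcal N$ Kraus operators $N_a$ of rank at most $r\le d/2$, so the Schmidt number of $\nu$ is at most $d/2$. If also $\dim B=d$, then
$$F(\mathcal N)=d^{-2}\sum_a|\mathrm{Tr}N_a|^2\le rd^{-2}\sum_a\mathrm{Tr}N_a^\dagger N_a=\frac rd\le\frac12 .$$
For $d\le3$, the only possibility other than $r=d$ is $r=1$, and then (4) is a measurement followed by a preparation. ∎

## V. Stronger operations and longer blocks

Given an implementation $\mathcal Z$ of $\mathcal N$ from $\nu$, let Alice feed it half of a maximally entangled state. This defines an operation
$$\Theta\,\xi_{RB}=\mathcal Z(\phi_{R'A'}\otimes\xi_{RB}).$$
Identifying $R'B'$ with $RB$, we have
$$\Theta\nu=\nu,\qquad\mathrm{Tr}_B\,\Theta\xi=\frac{\mathbb 1}{d}\,\mathrm{Tr}\,\xi\quad\text{for all }\xi.\tag{6}$$
Conversely, if an operation $\Theta$ satisfies (6), then $\mathcal Z(X\otimes\xi)=d^2\langle\phi|_{A'R}(X\otimes\Theta\xi)|\phi\rangle_{A'R}$ is an operation which implements $\mathcal N$ from $\nu$. Both constructions act only on Alice's side, so they preserve membership of SEP and of PPTp.

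### A. Homogeneous channels

Operators on $RB$ carry a second product,
$$X\star Y=(X^\Gamma Y^\Gamma)^\Gamma .$$

**Definition 9.** A *word* is an operator obtained from $\mathbb 1$ and $\nu$ by finitely many applications of the ordinary product and of $\star$. The channel $\mathcal N$ is *homogeneous* if $\mathrm{Tr}_B\,w$ is a multiple of $\mathbb 1_R$ for every word $w$.

The span of the words is found by adjoining products of basis elements until the dimension stops growing. Homogeneity can therefore be tested with polynomially many arithmetic operations.

Following [1], let $F^{\mathbf{PPTp}}(\mathcal N,K)$ be the best channel fidelity of a PPT-preserving code of size $K$. Let $F_\Gamma(\nu,K)$ be the best fidelity with a $K\times K$ maximally entangled state that a PPT-preserving operation can obtain from $\nu$.

**Proposition 10.** *Every homogeneous channel is PPTp-implementable, and satisfies $F^{\mathbf{PPTp}}(\mathcal N^{\otimes n},K)=F_\Gamma(\nu^{\otimes n},K)$ for all $n$ and $K$.*

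*Proof.* Let $\mathfrak W$ be the span of the words. The adjoint of a word is a word, so both $\mathfrak W$ and $\mathfrak W^\Gamma$ are unital $*$-algebras. The Hilbert–Schmidt projection onto a unital $*$-algebra is an operation, being the average of $\mathrm{Ad}_U$ over the unitaries in the commutant.

Let $\Theta$ be the projection onto $\mathfrak W$. The partial transpose is a Hilbert–Schmidt isometry, so $\Theta^\Gamma$ is the projection onto $\mathfrak W^\Gamma$. Thus $\Theta$ is PPT-preserving. It fixes $\nu$, and homogeneity gives the second condition in (6).

The inequality $F^{\mathbf{PPTp}}\ge F_\Gamma$ holds for every channel [1, Proposition 8(i)]. For the reverse inequality we argue as in part (ii) of that proposition. Feed half of a maximally entangled state into a PPT-preserving code, and replace each channel use by its implementation. The result is an operation on $\nu^{\otimes n}$ which attains the fidelity of the code. Its Choi matrix is obtained from PPT Choi matrices by contracting Alice's systems with Alice's and Bob's with Bob's, so it is PPT-preserving. ∎

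### B. The converse for low-noise channels

We call $\mathcal N$ *low-noise* if $\dim A=\dim B=d\ge2$ and at least one of the following holds:

- $F(\mathcal N)>1-1/d$;
- $d=2$ and $\mathcal N$ is not entanglement-breaking.

We need two lemmas, proved in Appendices B and C.

**Lemma 11.** *If $\mathcal N$ is low-noise, then $\|\nu^\Gamma\|_1>d-1$, and $\nu^\Gamma$ has $d(d+1)/2$ positive and $d(d-1)/2$ negative eigenvalues.*

**Lemma 12.** *If $\mathcal N^{\otimes n}$ is unitarily covariant for some $n\ge1$, then so is $\mathcal N$.*

The main step is to show that an operation which reproduces the noisy state $\nu^{\otimes n}$ must also reproduce a noiseless one. This holds for every $n$, although the fidelity of $\mathcal N^{\otimes n}$ may be exponentially small.

**Proposition 13.** *Let $\mathcal N$ be low-noise, and let $\Theta$ be a PPT-preserving operation satisfying (6) for the channel $\mathcal N^{\otimes n}$. Then $\Theta$ fixes $\psi^{\otimes n}$ for some maximally entangled pure state $\psi$ of $RB$. Moreover, $\Theta$ is unital, and its set of fixed points is closed under both products.*

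*Proof.* By Lemma 11, $\nu^\Gamma$ is invertible. Let $S=\mathrm{sign}(\nu^\Gamma)$ and $s=S^\Gamma$. Then
$$\mathrm{Tr}\,s=d,\qquad\mathrm{Tr}\,s^2=d^2,\qquad\mathrm{Tr}\,s\nu=\|\nu^\Gamma\|_1>d-1.\tag{7}$$
Let $\hat s$ be the compression of $s$ to the support of $\nu$. Let $\lambda$ be its largest eigenvalue, with unit eigenvector $|\psi\rangle$. By (7), $\lambda>d-1$.

We claim that $\lambda$ is simple. A unit vector $|u\rangle$ of Schmidt rank $k$ satisfies
$$\langle u|s|u\rangle\le\big\|\,|u\rangle\langle u|^\Gamma\big\|_1\le k.$$
So every non-zero vector in the $\lambda$-eigenspace has Schmidt rank $d$. But any two-dimensional complex space of $d\times d$ matrices contains a non-zero singular matrix. This proves the claim.

We also claim that $\hat s$ has no eigenvalue $\mu\le-\lambda$. If it did, extend the two eigenvectors to an orthonormal basis of $\mathcal H_{RB}$. By (7), the other $d^2-2$ diagonal entries of $s$ would sum to $d-\lambda-\mu\ge d$. Therefore
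$$d^2=\mathrm{Tr}\,s^2\ge\lambda^2+\mu^2+\frac{d^2}{d^2-2}>2(d-1)^2+\frac{d^2}{d^2-2}.$$
The last expression equals $4$ for $d=2$, equals $8+9/7$ for $d=3$, and exceeds $d^2$ for $d\ge4$. Each case is a contradiction. The two claims show that $\lambda^n$ is a simple eigenvalue of $\hat s^{\otimes n}$.

The operation $\Theta^\Gamma$ fixes the invertible operator $(\nu^\Gamma)^{\otimes n}$. By (F1), its Kraus operators preserve the positive and the negative subspace of this operator, so they commute with $S^{\otimes n}$. Hence $(\Theta^\Gamma)^*$ fixes $S^{\otimes n}$, which means that
$$\Theta^*s^{\otimes n}=s^{\otimes n}.\tag{8}$$

By (F1) again, $\Theta$ restricts to an operation on the support of $\nu^{\otimes n}$, where it has a positive definite fixed point. Compressing (8) shows that the adjoint of this restriction fixes $\hat s^{\otimes n}$. By (F2), the restricted Kraus operators commute with $\hat s^{\otimes n}$. They therefore have $|\psi\rangle^{\otimes n}$ as a common eigenvector, and $\Theta\psi^{\otimes n}=\psi^{\otimes n}$. The second condition in (6) shows that $\psi$ is maximally entangled.

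Now $\Theta^\Gamma$ fixes $(\psi^\Gamma)^{\otimes n}$. By (F1) it fixes the absolute value of this operator, which is $d^{-n}\mathbb 1$. So $\Theta^\Gamma$ and $\Theta$ are both unital. By (F2) the fixed points of each form an algebra, which is the last assertion. ∎

**Theorem 14.** *Let $\mathcal N$ be low-noise, and let $n\ge1$.*

*(i) For each $\Omega\in\{\mathbf{FCA},\mathbf{FHA},\mathbf{SEP}\}$, the channel $\mathcal N^{\otimes n}$ is $\Omega$-implementable if and only if $\mathcal N$ is unitarily covariant.*

*(ii) The channel $\mathcal N^{\otimes n}$ is PPTp-implementable if and only if $\mathcal N$ is homogeneous. In that case $\mathcal N$ is unital.*

**Corollary 15.** *Let $\mathcal N$ be a qubit-to-qubit channel. For any $n\ge1$ and any of the four classes, $\mathcal N^{\otimes n}$ is implementable if and only if $\mathcal N$ is unital or entanglement-breaking.*

*Proof.* Sufficiency in both parts of the theorem follows from Section III and Proposition 10, by taking $n$ copies of the implementation. For necessity, let $\Theta$ come from an implementation of $\mathcal N^{\otimes n}$. All four classes lie in PPTp, so Proposition 13 applies. We will use that if $T^{\otimes n}$ is a multiple of the identity, then so is $T$.

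*PPT-preserving implementations.* Both products respect tensor products. Hence $\Theta$ fixes $w^{\otimes n}$ for every word $w$. By (6), $(\mathrm{Tr}_Bw)^{\otimes n}$ is a multiple of the identity, so $\mathcal N$ is homogeneous.

The same argument applies to $w=\psi\star\nu\star\psi$. The operator $d\,\psi^\Gamma$ is the swap of $R$ and $B$, up to local unitaries. So $d^2\,\mathrm{Tr}_Bw$ has the same spectrum as $\nu_B$. Thus $\nu_B=\mathbb 1/d$, and $\mathcal N$ is unital.

For the remaining cases, put $D=d^n$ and let $R$ and $B$ denote the $n$-fold systems. Choose Bob's basis so that $\psi^{\otimes n}=\phi$.

*Separable implementations.* We first show that $\Theta$ is a mixture of product unitaries (compare [11]). Let $K_i\otimes L_i$ be its non-zero Kraus operators. Since $\Theta\phi=\phi$, we have $K_iL_i^{\mathrm T}=a_i\mathbb 1$ with $\sum_i|a_i|^2=1$. By the Cauchy–Schwarz inequality and trace preservation,
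$$D^2=\sum_i|\mathrm{Tr}K_iL_i^{\mathrm T}|^2\le\sum_i\|K_i\|_2^2\,\|L_i\|_2^2=D^2.$$
Equality in each term gives $L_i^{\mathrm T}\propto K_i^\dagger$ and $a_i\ne0$. Hence $K_i\otimes L_i=\sqrt{p_i}\,U_i\otimes V_i$ for unitaries $U_i,V_i$.

By (F2), each $U_i\otimes V_i$ commutes with $\nu^{\otimes n}$. Equivalently, $\mathrm{Ad}_{V_i}\mathcal N^{\otimes n}\mathrm{Ad}_{U_i^{\mathrm T}}=\mathcal N^{\otimes n}$. By (6), $\sum_ip_iU_iXU_i^\dagger=\mathbb 1\,\mathrm{Tr}X/D$, so the $U_i$ generate an irreducible group, as do their transposes. Thus $\mathcal N^{\otimes n}$ is unitarily covariant, and by Lemma 12 so is $\mathcal N$. This also covers FCA.

*Horodecki-assisted implementations.* Let $\mathcal Z=\mathcal D_{B'\leftarrow BQ}\mathcal G_{Q\leftarrow A'R}$, and put
$$\gamma_{R'BQ}=\mathcal G(\phi_{R'A'}\otimes\phi_{RB}).$$
This is the Choi state of $\mathcal G$, so it is PPT across $R'B:Q$. Let $E$ purify it. Since $\mathcal D\gamma=\Theta\phi=\phi_{R'B'}$ is pure, we have $\gamma_{R'E}=\gamma_{R'}\otimes\gamma_E$. Therefore
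$$D\,\mathrm{rank}\,\gamma_{R'BQ}=\mathrm{rank}\,\gamma_{R'E}=\mathrm{rank}\,\gamma_{BQ}\le D\,\mathrm{rank}\,\gamma_Q .$$
By (F4), $\gamma$ is separable across $R'B:Q$. So $\mathcal G$ is a measurement followed by a preparation, and $\mathcal Z$ lies in FCA, which we have already treated.

For the corollary, a qubit channel that is not entanglement-breaking is low-noise, so it must be unital by part (ii). Conversely, a unital qubit channel is a Pauli channel up to input and output unitaries [17], and so is unitarily covariant. Entanglement-breaking channels are always implementable. ∎

## VI. Examples

### A. The threshold 1/2

**Example 16.** Let $d=2r$ and $0<\epsilon<1$. Let $\mathcal C$ be the qubit channel which measures in the computational basis and outputs the result, changing $1$ to $0$ with probability $\epsilon$. The channel $\mathcal N=\mathcal C\otimes\mathrm{id}_r$ is FCA-implementable, since both factors are. Its fidelity is $1/2-\epsilon/4$.

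To see that it is not covariant, define $h(\varphi)=\min\{t:\mathcal N\varphi\le t\,\mathcal N\mathbb 1\}$ on pure states. A symmetry cannot increase $h$. As the symmetries form a group, they preserve $h$. For $|\varphi\rangle=|0\rangle|u\rangle+|1\rangle|v\rangle$,
$$h(\varphi)=\max\left\{\|v\|^2,\ \frac{\big\||u\rangle\langle u|+\epsilon|v\rangle\langle v|\big\|}{1+\epsilon}\right\}.$$
This equals one exactly when $u=0$. Hence every symmetry preserves the subspace $|1\rangle\otimes\mathbb C^r$.

So the constant $1/2$ in Corollary 8(i) is optimal in every even dimension. For $r=2$ the channel is not entanglement-breaking, so Corollary 8(ii) fails for $d=4$.

### B. An implementable channel with almost no symmetry

The last example is a product of an entanglement-breaking channel and a covariant one. The normal form also permits channels which do not split in this way.

**Example 17.** Let $\mathcal H_A=\mathbb C^2\otimes\mathbb C^r$ with $r\ge2$. Take $U_1=\mathbb 1$ and $U_2=e^{i\pi/4}\mathbb 1$, and let $U_3,U_4$ be unitary square roots of the shift and clock matrices on $\mathbb C^r$. Choose distinct positive probabilities $p_1,\dots,p_4$. For $a=(j,\pm)$, put $p_a=p_j$ and
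$$W_a=\frac{|0\rangle\otimes\mathbb 1\pm|1\rangle\otimes U_j}{\sqrt2},\qquad\mathcal N_aX=p_a\,|a\rangle\langle a|\otimes W_a^\dagger XW_a .$$
Let $\mathcal N=\sum_a\mathcal N_a$.

This channel satisfies (3)–(5) with $\mathcal M=\mathrm{id}_r$ and $W'_k=|k\rangle\otimes\mathbb 1$ for $k=0,1$. Indeed, each $W_a^\dagger W'_k$ is a multiple of a unitary, which Bob can undo after reading $a$. So $\mathcal N$ is FCA-implementable and is equivalent to a noiseless $r$-dimensional channel.

Suppose that $\mathcal R\mathcal N=\mathcal N\mathrm{Ad}_U$. The eight projectors $P_a=W_aW_a^\dagger$ are distinct and have equal rank. Every Kraus operator of $\mathcal R\mathcal N_a$ vanishes on $\ker P_a$, and is a linear combination of the operators $|b\rangle\otimes W_b^\dagger U$. Only an index $b$ with $U^\dagger P_bU=P_a$ can occur in such a combination. This defines a permutation $a\mapsto b$ with $\mathcal R\mathcal N_a=\mathcal N_b\mathrm{Ad}_U$, and taking traces gives $p_a=p_b$.

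It follows that $U^\dagger O_jU=\pm O_j$, where $O_j=P_{(j,+)}-P_{(j,-)}$. So $U$ commutes with
$$(O_1O_j)^2=U_j^2\oplus U_j^{-2}.$$
The case $j=2$ shows that $U$ is block diagonal. The cases $j=3,4$ show that both blocks are scalars. Finally, $U^\dagger O_1U=\pm O_1$ gives $U\propto\mathbb 1\oplus\pm\mathbb 1$. Thus, however large $r$ is, $\mathcal N$ has at most two symmetries up to phases.

### C. Dephasing channels from graphs

Let $\mathsf A$ be the adjacency matrix of a simple graph on $d\ge2$ vertices, and let $J$ be the all-ones matrix. For $0<\epsilon\le1/d$, put
$$C=(1-\epsilon)J+\epsilon(\mathbb 1+\mathsf A/d),\qquad\mathcal NX=C\circ X,\tag{9}$$
where $\circ$ is the entrywise product. The matrix $C$ is positive definite with unit diagonal, so $\mathcal N$ is a channel. It is low-noise, since $F(\mathcal N)=d^{-2}\sum_{ij}C_{ij}>1-\epsilon$.

**Proposition 18.** *The channel (9) is unitarily covariant if and only if the graph is vertex-transitive. It is homogeneous whenever the graph is strongly regular.*

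*Proof.* Since $C>0$, the rank of the output for a pure input is the number of non-zero amplitudes of that input. So if $\mathcal N\mathrm{Ad}_U=\mathrm{Ad}_V\mathcal N$, then $U$ permutes the basis vectors up to phases. The permutation preserves $\|\mathcal N|i\rangle\langle j|\|=C_{ij}$, and is therefore a graph automorphism. Conversely, diagonal unitaries and automorphisms commute with $\mathcal N$. The group they generate is irreducible exactly when the graph is vertex-transitive.

For a strongly regular graph, $\mathfrak B=\mathrm{span}\{\mathbb 1,\mathsf A,J\}$ is closed under ordinary and entrywise products. Its elements are symmetric, with constant diagonal and constant row sums. For $Y\in\mathfrak B$, put
$$\alpha(Y)=\sum_{ij}Y_{ij}|ii\rangle\langle jj|,\qquad\beta(Y)=\sum_{ij}Y_{ij}|ij\rangle\langle ij|.$$
The space $\alpha(\mathfrak B)+\beta(\mathfrak B)$ contains $\mathbb 1=\beta(J)$ and $\nu=\alpha(C)/d$. It is closed under the ordinary product, because
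$$\alpha(Y)\alpha(Z)=\alpha(YZ),\qquad\beta(Y)\beta(Z)=\beta(Y\circ Z),$$
$$\alpha(Y)\beta(Z)=\beta(Z)\alpha(Y)=Z_{11}\,\alpha(Y).$$
It is closed under $\star$, because $\beta(Y)^\Gamma=\beta(Y)$ and $\alpha(Y)^\Gamma=\beta(Y)\mathbb F$, where the swap $\mathbb F$ commutes with $\beta(\mathfrak B)$. So it contains every word. Finally, $\mathrm{Tr}_B\,\alpha(Y)$ and $\mathrm{Tr}_B\,\beta(Y)$ are diagonal matrices listing the diagonal entries and the row sums of $Y$, respectively. Both are multiples of $\mathbb 1$. ∎

There are strongly regular graphs that are not vertex-transitive, for instance among the Paulus graphs on 25 vertices [18]. Letting $\epsilon\to0$, we obtain channels arbitrarily close to the identity which are PPTp-implementable, and for which PPT-preserving coding and distillation agree at every block length. By Theorem 14, no tensor power of these channels is implementable by separable operations or with a forward Horodecki channel. The equality of [1] therefore holds for channels to which its original hypothesis does not apply.

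The same construction shows that deciding FCA-implementability of low-noise channels is at least as hard as deciding whether a graph is vertex-transitive.

## VII. Conclusion

We have characterised the channels that can be implemented exactly from one copy of their Choi state with forward classical communication. Each is built from a covariant channel through the normal form (3)–(5). Above channel fidelity $1/2$, the sufficient condition of Leung and Matthews is also necessary, once redundant parts of the output are discarded.

For low-noise channels, the condition cannot be weakened by allowing two-way communication, Horodecki assistance or longer blocks. It can be weakened by allowing PPT-preserving operations, and homogeneity measures exactly how far.

We have not characterised the SEP, FHA or PPTp classes outside the low-noise regime. Some hypothesis is needed in Theorem 14, as Example 16 shows, but we do not know the best fidelity threshold for $d\ge3$. Nor do we know whether a tensor power of a noisier channel can be FCA-implementable when the channel itself is not.

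Finally, our arguments concern exact implementations. For FCA, SEP and PPTp, compactness turns each impossibility result into a positive error at each fixed block length. It would be interesting to determine how this error depends on the block length.

## Appendix A: Proof of Lemma 4

Among the channels $\mathcal N'=\mathcal C\mathcal N$ from which $\mathcal N$ can be recovered by an operation on the output, choose one of least output dimension. It has the same symmetries as $\mathcal N$. Suppose $\mathcal N'\mathrm{Ad}_U=\mathcal R\mathcal N'$.

The map $\mathrm{Ad}_U$ is diagonalisable with eigenvalues of modulus one. So the range of $\mathcal N'$ is spanned by eigenoperators of $\mathcal R$ with such eigenvalues. By (F3), every output of $\mathcal N'$ has the form $0\oplus\bigoplus_kx_k\otimes\omega_k$.

Removing $\mathcal H_0$ and discarding the $\omega_k$ is reversible on these outputs. By minimality, $\mathcal H_0=0$ and every $\mathcal H_k'$ is one-dimensional. Then (F3) says that $\mathcal R$ agrees with a unitary conjugation on the range of $\mathcal N'$. ∎

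## Appendix B: Proof of Lemma 11

We first treat any $d\times d$ state $\nu$ with $f=\mathrm{Tr}\,\phi\nu>1-1/d$. With $\mathbb F$ the swap, we have $\|\nu^\Gamma\|_1\ge\mathrm{Tr}\,\mathbb F\nu^\Gamma=df>d-1$. For the eigenvalue count, it suffices to show that the quadratic form of $\nu^\Gamma$ is positive definite on the symmetric subspace and negative definite on the antisymmetric subspace.

Identify vectors $\sum_{ij}X_{ij}|ij\rangle$ with matrices $X$. Let $|v\rangle$ be a unit vector whose matrix $V$ satisfies $V^{\mathrm T}=\eta V$, with $\eta=\pm1$. Let $v_1\ge\dots\ge v_d$ be its singular values, and put $Y=\eta\,|v\rangle\langle v|^\Gamma$.

The eigenvalues of $|v\rangle\langle v|^\Gamma$ are the $v_i^2$ and the $\pm v_iv_j$ for $i<j$. When $\eta=-1$ we have $v_1=v_2$, since the non-zero singular values of an antisymmetric matrix come in pairs. In both cases $Y\ge-v_1v_2\mathbb 1$.

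As a map on matrices, $Y$ sends $X$ to $VX^{\mathrm T}V^\dagger$, and $(VV^\dagger)^{\mathrm T}=V^\dagger V$. Hence, for $c>v_1v_2$, the positive definite operator $Y+c$ sends $(VV^\dagger+c)^{-1}$ to the identity matrix. Apply the inequality $|x\rangle\langle x|\le\langle x|Z^{-1}|x\rangle\,Z$, valid for $Z>0$, with $|x\rangle=\sum_i|ii\rangle$ and $Z=Y+c$. This gives
$$d\,\phi\le(Y+c)\sum_i\frac1{v_i^2+c}.$$
If $\mathrm{Tr}\,\nu Y\le0$, it follows that
$$df\le\sum_i\frac{c}{v_i^2+c}.$$
As $c$ decreases to $v_1v_2$, the sum of the first two terms tends to one, including when $v_2=0$. Every other term is at most one. So $df\le d-1$, a contradiction. Therefore $\eta\langle v|\nu^\Gamma|v\rangle=\mathrm{Tr}\,\nu Y>0$, as required.

Now let $d=2$ and let $\nu$ be entangled. Then $\nu^\Gamma$ has a negative eigenvalue [19], so $\|\nu^\Gamma\|_1>1$. The corresponding eigenvector is not a product vector. It therefore equals $(X\otimes\mathbb 1)|a\rangle$, with $X$ invertible and $|a\rangle$ the singlet. Since $|a\rangle\langle a|^\Gamma=\mathbb 1/2-\phi$, the state proportional to $(X^\dagger\otimes\mathbb 1)\nu(X\otimes\mathbb 1)$ has $f>1/2$. The first part applies to that state, and Sylvester's law of inertia transfers the eigenvalue count to $\nu^\Gamma$. ∎

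## Appendix C: Proof of Lemma 12

We use multiplicative invariants, in the spirit of Lovász's cancellation of powers of finite structures [20]. A channel is unitarily covariant exactly when the product unitaries $U\otimes V$ commuting with its Choi state act irreducibly on $R$.

Suppose this fails for $\nu$. Then some non-scalar $T_0$ commutes with all such $U$. The rule
$$(U\otimes V)\,\nu\,(U\otimes V)^\dagger\longmapsto UT_0U^\dagger,$$
for arbitrary unitaries $U,V$, is a well-defined continuous function on the orbit of $\nu$. Approximate it uniformly by a polynomial map, using the Stone–Weierstrass theorem, and average over $U$ and $V$. We obtain a polynomial map $T$ such that $T(\nu)$ is not a scalar and
$$T\big((U\otimes V)\xi(U\otimes V)^\dagger\big)=U\,T(\xi)\,U^\dagger.\tag{10}$$

The part of $T$ of degree $k$ can be written as
$$\xi\longmapsto\mathrm{Tr}_{R_1B_1\cdots R_kB_k}\ \Xi\,(\mathbb 1_{R_0}\otimes\xi^{\otimes k}).$$
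By averaging, we may take $\Xi$ to commute with every $U^{\otimes(k+1)}\otimes V^{\otimes k}$. By Schur–Weyl duality, $\Xi$ is then a linear combination of operators $\pi\otimes\tau$, where $\pi$ permutes $R_0,\dots,R_k$ and $\tau$ permutes $B_1,\dots,B_k$. Hence one of the corresponding maps $T_{\pi,\tau}$ takes a non-scalar value at $\nu$.

The map $T_{\pi,\tau}$ is defined in all dimensions and always satisfies (10). Permutation operators factorise over tensor products, so
$$T_{\pi,\tau}(\nu^{\otimes n})=T_{\pi,\tau}(\nu)^{\otimes n},$$
which is not a scalar. By (10), it commutes with every $U$ for which some $U\otimes V$ commutes with $\nu^{\otimes n}$. Thus $\mathcal N^{\otimes n}$ is not unitarily covariant. ∎
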